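# MINIMAX RATES FOR FEDERATED LEARNING: UNPARTICIPATING CLIENTS AT EVERY LEVEL OF HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated model is trained on $m$ clients with $n$ samples each, and is then used by new clients from the same meta-distribution. For a class of dimension $d$, Hu, Li and Liu (2023) proved a fast rate of order $\frac{d}{mn}+\frac dm$, up to logarithms. The second term does not depend on how similar the clients are. We replace its dimension by a truncated $\chi^2$-information between a client and its data, which we call the heterogeneity profile. For every profile and every Bernstein exponent, we determine the minimax excess risk up to constant factors, including the logarithms and the dependence on the confidence level. In particular, if the $\chi^2$-information is at most $\rho$, the term $\frac dm$ becomes $\frac{\min(d,\rho)}m$, so the number of clients need not grow with the model. Empirical risk minimization attains the minimax rate at any fixed confidence. It can fail to do so at high confidence, where a median over groups of clients is optimal. Neither method needs to know the heterogeneity.

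## 1 INTRODUCTION

Federated learning fits one model to data held by many clients whose distributions differ. Most users of the model never take part in training. Yuan et al. (2021) describe this situation by two levels of sampling: $m$ client distributions are drawn from a meta-distribution $P$, and $n$ samples are drawn from each of them. The error caused by the first level is the participation gap.

Hu et al. (2023) established fast rates in this framework. They consider a bounded Lipschitz loss and a class with uniform entropy $d\log^p(\gamma/\alpha)$ at scale $\alpha$. Write $u=\log(1/\delta)$. Their Theorems 2 and 3 show that, with probability $1-\delta$, empirical risk minimization (ERM) has excess risk on unparticipating clients of order at most
$$\Big(\frac{d\log^p(mn)+u}{mn}\Big)^{\frac1{2-\beta'}}+\Big(\frac{d\log^p m+u}{m}\Big)^{\frac1{2-\beta}}.\tag{1}$$
We display the factor $d$ that appears in their proofs. The exponents $\beta$ and $\beta'$ come from two Bernstein conditions, one for the population and one for the random mixture of the participating clients.

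The second term of (1) is the same for identical clients as for clients with disjoint supports. It does not decrease with $n$, and it is vacuous unless there are more clients than dimensions. This leaves a basic question open:

**How many clients must participate when each of them can supply many samples?**

Later bounds depend on heterogeneity through a factor multiplying the $m$-sample rate (Chakraborty & Bartlett, 2024), or through information terms that depend on the algorithm (Wang et al., 2025; Filatrella et al., 2026). We answer the question with matching upper and lower bounds. Our contributions are the following.

- We prove a bound for ERM that is never worse than (1), up to constants. It needs only the Bernstein condition for the population and holds for all $m$ and $n$. Its participation gap is free of the dimension whenever the $\chi^2$-information is bounded.
- We determine the minimax rate for every heterogeneity profile, jointly in $m$, $n$, the entropy, the Bernstein parameters and the confidence level, for $m\ge10\log(1/\delta)$. A single estimator, tuned only by $\delta$, attains it.
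- We compute the rate under constraints on $\chi^2$-divergence, Kullback–Leibler divergence and total variation. We also show that ERM can be suboptimal by an unbounded factor at high confidence.

Section 2 introduces the profile and gives a first bound. Section 3 contains the fast rates, and Section 4 the lower bounds. Section 5 compares earlier work, and Section 6 concludes. The proofs are in the appendices.

## 2 HETEROGENEITY IN THE TWO-LEVEL DISTRIBUTION FRAMEWORK

Let $\mathcal Z=\mathcal X\times\mathcal Y$ be a standard Borel space, and let $P$ be a distribution over probability measures on $\mathcal Z$. The participating distributions $D_1,\dots,D_m$ are i.i.d. from $P$. Given them, the samples $Z_i^j\sim D_i$, $j\le n$, are independent. Let $\widehat D_i$ be the empirical measure of client $i$, and set
$$\mu=\mathbb E_{D\sim P}D,\qquad \bar D=\frac1m\sum_{i=1}^mD_i,\qquad \widehat\mu=\frac1m\sum_{i=1}^m\widehat D_i .$$
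We write $Qf=\int f\,dQ$, and $\|\nu\|_1$ for the total variation norm of a signed measure.

For a hypothesis $h\in\mathcal H$ let $\ell_h(x,y)=\ell(h(x),y)$. The population risk is $\mathcal L_P(h)=\mu\ell_h$, with minimizer $h^*\in\mathcal H$. The excess risk for unparticipating clients is
$$\mathcal E(h)=\mathcal L_P(h)-\mathcal L_P(h^*).$$
ERM returns a minimizer $\widehat h$ of $\widehat\mu\ell_h$. As usual, we assume that the risks are finite, that the classes are pointwise separable, and that the minimizers we use exist and are measurable. Throughout, $u=\log(1/\delta)$.

**Definition 1** (Heterogeneity profile). *Let $D=w_D\mu+D^\perp$ be the Lebesgue decomposition of $D$ with respect to $\mu$. For $t>0$, set*
$$\kappa_P(t)=\mathbb E_{D\sim P}\Big[\int\min\{(w_D-1)^2,\ t|w_D-1|\}\,d\mu+t\,D^\perp(\mathcal Z)\Big].$$
*A profile is any nondecreasing function $\kappa:(0,\infty)\to[0,\infty)$ such that $\kappa(t)/t$ is nonincreasing.*

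Every profile is continuous. For every $P$, the function $\kappa_P$ is a profile with $\kappa_P(t)\le2t$. It is related to the familiar quantities
$$\rho_P=\mathbb E\,\chi^2(D\|\mu),\qquad I_P=\mathbb E\,\mathrm{KL}(D\|\mu),\qquad \tau_P=\mathbb E\|D-\mu\|_1 .$$
The first two are the $\chi^2$-information and the mutual information between a client and one of its samples.

**Proposition 1.** *For every $t>0$,*
$$\kappa_P(t)\le\min\Big\{\rho_P,\ \frac{2I_P\,t}{\log(1+t)},\ \tau_P\,t\Big\},\qquad I_P\le2\Big(\tau_P+\frac{\rho_P}t\Big)\log(1+t).$$

The role of the profile is easiest to see without a Bernstein condition.

**Theorem 1** (Slow rate for unparticipating clients). *Suppose that $\{\ell_h:h\in\mathcal H\}$ takes values in $[0,1]$ and has VC subgraph dimension $d\ge1$. There is an absolute constant $C$ such that, for every $P$, with probability at least $1-\delta$,*
$$\mathcal E(\widehat h)\le C\Big(\sqrt{\frac d{mn}}+\sqrt{\frac{\kappa_P(d)}m}+\sqrt{\frac um}\Big).$$

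**Remark 1.** Theorem 1 of Hu et al. (2023) has $d$ in place of $\kappa_P(d)$. We always have $\kappa_P(d)\le\min\{2d,\rho_P\}$.

**Remark 2.** Suppose that every client is a mixture $\sum_{c\le L}\theta_cQ_c$ of $L$ fixed distributions, with random weights (Marfoq et al., 2021). Label skew with $L$ labels is an example. The data processing inequality gives
$$\rho_P\le\sum_c\frac{\operatorname{Var}\theta_c}{\mathbb E\theta_c}\le L-1.$$
For Dirichlet weights with total concentration $a_0$ (Hsu et al., 2019), the sum equals $(L-1)/(1+a_0)$. Neither bound involves the model.

## 3 FAST LEARNING RATES ADAPTED TO HETEROGENEITY

Our assumptions concern the excess losses $f_h=\ell_h-\ell_{h^*}$.

**Assumption 1.** *$|f_h|\le1$ for all $h\in\mathcal H$.*

**Assumption 2** (Bernstein condition). *There are $B\ge1$ and $\beta\in[0,1]$ such that $\mu f_h^2\le B\,\mathcal E(h)^\beta$ for all $h\in\mathcal H$, where $0^0=1$.*

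**Assumption 3** (Uniform entropy). *For every finitely supported probability measure $Q$ and every $\alpha\in(0,1]$, the class $\{f_h\}$ is covered by at most $e^{\Phi(\alpha)}$ closed balls of radius $\alpha$ in $L_2(Q)$. Here $\Phi:(0,1]\to[1,\infty)$ is continuous and nonincreasing, and*
$$\int_0^\alpha\sqrt{\Phi(x)}\,dx\le A\,\alpha\sqrt{\Phi(\alpha)}\qquad\text{for all }\alpha\in(0,1].$$

Assumption 3 allows $\Phi(\alpha)=d\log^p(e/\alpha)$, with $A$ depending only on $p$. It also allows $\Phi(\alpha)=d\alpha^{-q}$ for $0\le q<2$.

Once the loss is divided by its bound, the hypotheses of Theorem 3 of Hu et al. (2023) imply ours, with $d$ and $B$ changed by constant factors. We do not use their Assumption 2(a), the Bernstein condition for $\bar D$. Since only differences of losses must be bounded, we also cover Lipschitz losses with bounded hypotheses and unbounded labels.

From now on, $C$ denotes a constant that depends only on $A$.

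**Definition 2** (Critical radii). *Fix a profile $\kappa$. For $\epsilon\in(0,1]$ put*
$$r=\min\{1,B\epsilon^\beta\},\quad k=\frac{m\epsilon^2}r,\quad t_\alpha=\frac{\alpha^2}r\min\Big\{\Phi(\alpha),\frac{m\epsilon}\alpha\Big\},\quad t'=\frac1r\min\Big\{1,\frac{m\epsilon}u\Big\}.$$
*Consider the conditions*

- **(C1)** $nk\ge\Phi(\sqrt r)$;
- **(C2)** $k\ge\min\{\Phi(\alpha),\kappa(t_\alpha)\}$ *for all* $\alpha\in[\sqrt r,1]$;
- **(C3)** $nk\ge u$;
- **(C4)** $k\ge u\min\{1,\kappa(t')\}$.

*Let $\epsilon_0$ be the infimum of the $\epsilon$ that satisfy (C1) and (C2). Let $\epsilon_\delta$ be the infimum of those that satisfy all four conditions. The infimum of the empty set is taken to be $1$.*

Conditions (C1) and (C3) are the usual fixed-point conditions for $mn$ independent samples. Conditions (C2) and (C4) give the price of sampling clients. The analysis behind (1) requires $k\gtrsim\Phi(\sqrt r)+u$ in their place.

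### 3.1 FAST LEARNING RATES FOR EMPIRICAL RISK MINIMIZATION

**Theorem 2.** *Let Assumptions 1–3 hold and let $\kappa_P\le\kappa$. For all $m,n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal E(\widehat h)\le C\min\Big\{\epsilon_0+\Big(\frac{Bu}m\Big)^{\frac1{2-\beta}},\ \frac{\epsilon_0}{\delta^2}\Big\}.$$

**Remark 3.** One can always take $\kappa=\kappa_P$, so the theorem places no restriction on heterogeneity. The gain can be polynomial in $m$. For $\Phi(\alpha)=\alpha^{-q}$ and $B=\beta=1$, this choice gives
$$\epsilon_0\le(mn)^{-2/(2+q)}+\rho_P/m.$$
A nonparametric class then has a parametric participation gap, in place of $m^{-2/(2+q)}$.

### 3.2 FAST LEARNING RATES WITH OPTIMAL CONFIDENCE

The confidence term in the first bound of Theorem 2 ignores heterogeneity. To improve it, we apply the minmax median-of-means rule of Lecué & Lerasle (2020) to groups of whole clients.

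Let $N$ be the least odd integer with $N\ge8u$. Fix $N$ disjoint groups of $m_0=\lfloor m/N\rfloor$ clients, and let $\widehat\mu_l$ be the empirical measure of group $l$. Define
$$T(h,h')=\operatorname*{median}_{l\le N}\ \widehat\mu_l(\ell_h-\ell_{h'}),\qquad \widetilde h\in\operatorname*{arg\,min}_{h\in\mathcal H}\ \sup_{h'\in\mathcal H}T(h,h').$$
This rule uses none of $\kappa$, $\Phi$, $B$ and $\beta$.

**Theorem 3** (Excess risk for unparticipating clients). *Let Assumptions 1–3 hold and let $\kappa_P\le\kappa$. If $\delta\le1/20$ and $m\ge10u$, then with probability at least $1-\delta$,*
$$\mathcal E(\widetilde h)\le C\,\epsilon_\delta .$$

**Corollary 1.** *In Theorem 3, let $\Phi(\alpha)=d\log^p(e/\alpha)$ with $d\ge1$ and $p\ge0$. With probability at least $1-\delta$,*
$$\mathcal E(\widetilde h)\le C\left[B\left(\frac{d\log^p(emn)+u}{mn}+\frac{\min\{d\log^p(em),\kappa_P(m)\}+u\min\{1,\kappa_P(m/u)\}}m\right)\right]^{\frac1{2-\beta}}.$$
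*The same bound holds for $\widehat h$, for all $m$ and $\delta$, if $\min\{1,\kappa_P(m/u)\}$ is replaced by $1$.*

**Remark 4.** Since $\log^p(emn)/n$ is at most a constant times $\log^p(em)$, both bounds are dominated, up to constants, by the second term of (1) alone. For identical clients, $\widetilde h$ has the rate of $mn$ independent samples. In the model of Remark 2 with $B=\beta=1$, excess risk $\epsilon$ is reached with $O((L+u)/\epsilon)$ clients once $n$ is large, whatever the value of $d$. The bound (1) asks for at least order $d/\epsilon$ clients.

## 4 LOWER BOUNDS FOR UNPARTICIPATING CLIENTS

### 4.1 LOWER BOUNDS FOR ARBITRARY LEARNERS

In this subsection a learner may be randomized, may know all the parameters, and may return any function from $\mathcal X$ to $\mathbb R$.

**Theorem 4** (Minimax lower bound). *Fix $\Phi$, $B$ and $\beta$ as above, a profile $\kappa$, and $n\ge1$, $\delta\le1/20$, $m\ge10u$. There are a finite class $\mathcal H$ and a finite family of meta-distributions with the following properties. Every member $P$ satisfies $\kappa_P\le\kappa$ and Assumptions 1–3 for the absolute loss. For every learner with output $g$, some member satisfies*
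$$\mathbb P\big(\mathcal E(g)\ge\epsilon_\delta/2560\big)>\delta .$$
*With $\epsilon_0$ in place of $\epsilon_\delta$, the statement holds for all $m\ge1$.*

**Remark 5.** By Theorems 3 and 4, $\epsilon_\delta$ is the minimax rate over the problems that satisfy Assumptions 1–3 and $\kappa_P\le\kappa$. By Theorems 2 and 4, ERM is minimax optimal for all $m$ and $n$ at each fixed $\delta\le1/20$.

The profile $\kappa(t)=2t$ imposes no constraint, and for it (C2) reduces to $k\ge\Phi(\sqrt r)$. For fixed $d$, $B$ and $\beta>0$, the second term of (1), with its logarithm, is therefore the rate for the most heterogeneous clients.

**Corollary 2.** *Let $\Phi\equiv d$, $B=\beta=1$, $\delta\le1/20$ and $m\ge10u$. Under each constraint below, the minimax rate is, up to absolute constants, $\min\{1,\frac{d+u}{mn}+G\}$.*

| Constraint | Participation gap $G$ |
|---|---|
| $\kappa_P\le\kappa$ | $\frac1m\min\{d,\kappa(m)\}+\frac um\min\{1,\kappa(m/u)\}$ |
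| $\rho_P\le\rho$ | $\frac1m\min\{d,\rho\}+\frac um\min\{1,\rho\}$ |
| $I_P\le I$ | $\min\{\frac dm,\frac I{\log(1+m)}\}+\min\{\frac um,\frac I{\log(1+m/u)}\}$ |
| $\tau_P\le\tau$ | $\min\{\frac{d+u}m,\tau\}$ |

**Remark 6.** The three divergences behave very differently. A bound on $\chi^2$-information improves the term $d/m$ as soon as $\rho\ll d$. A bound on mutual information helps only when $I\ll d\log(1+m)/m$, and a bound on total variation only when $\tau\ll d/m$. In particular, the participation gap cannot in general be bounded by a constant times $I_P\,d/m$.

### 4.2 A LOWER BOUND FOR EMPIRICAL RISK MINIMIZATION

**Proposition 2.** *Let $\delta\le1/128$. For all $m$ and $n$ there is a problem with two hypotheses, $\Phi\equiv1$, $B=\beta=1$ and $\rho_P\le70\delta$, in which*
$$\mathbb P\Big(\mathcal E(\widehat h)\ge\frac1{24m}\Big)>\delta.$$

**Remark 7.** For $m\ge10u$, Corollary 2 bounds the excess risk of $\widetilde h$ on this problem by $\frac Cm(\frac un+u\delta)$. This is $o(1/m)$ when $\delta\to0$ and $n/u\to\infty$. Hence Theorem 3 does not hold for ERM.

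## 5 RELATED WORK

**Generalization to Unparticipating Clients.** Table 1 lists the closest results. Our setting and the form of our assumptions come from Hu et al. (2023).

Chakraborty & Bartlett (2024) study deep regression when the clients share a Hölder regression function and differ in their covariate distributions. Their factor $\Delta$ is a truncated Orlicz norm of $\mathrm{KL}(D\|\mu)$, and it multiplies a term that still depends on the complexity of the class. Their assumptions and ours are not nested.

Wang et al. (2025) bound both levels of error by conditional mutual information (CMI). Filatrella et al. (2026) extend this approach to Wasserstein distances and deeper hierarchies. These bounds apply to general algorithms and are stated in terms of the algorithm's output. Dwork et al. (2025) characterize, up to logarithms, the number of domains needed for a different objective, namely error below a threshold on most domains. We know of no earlier matching bounds for the excess risk under a divergence constraint on the clients.

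Table 1: **Fast Rates for Unparticipating Clients.** Logarithms and confidence terms are omitted. The exponent $s<1$ depends on smoothness and intrinsic dimension.

| Reference | Assumption | Rate |
|---|---|---|
| Hu et al. (2023) | Bernstein for $\mu$ and $\bar D$ | $\frac d{mn}+\frac dm$ |
| Chakraborty & Bartlett (2024) | Common Hölder regression function | $(mn)^{-s}+\Delta m^{-s}$ |
| Wang et al. (2025) | Small empirical risk | $\frac{\text{sample CMI}}{mn}+\frac{\text{client CMI}}m$ |
| This paper | Bernstein for $\mu$ | $\frac d{mn}+\frac{\min\{d,\kappa_P(m)\}}m$, minimax |

**Techniques.** Localization and peeling follow Bartlett et al. (2005) and Massart & Nédélec (2006). Lemma 1 below is a variant of the local maximal inequalities of Giné & Koltchinskii (2006) and van der Vaart & Wellner (2011).

Splitting a likelihood ratio at a threshold, and bounding the lower part by its variance, is the classical proof of the soft covering lemma (Hayashi, 2006; Cuff, 2013). That argument bounds the upper part by its total mass. We instead represent the upper part as a thinned empirical process, localize it, and choose the threshold from the entropy. This is what makes the upper and lower bounds meet.

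The analysis of the median follows Lugosi & Mendelson (2020), Lecué & Lerasle (2020) and Chinot et al. (2018).

## 6 CONCLUSION

In the two-level framework, the dimension is paid for by the total sample size, and the number of clients has to cover only the smaller of dimension and heterogeneity. We have made this statement exact, up to constants, for every heterogeneity profile. The lower bound is a worst case over classes of a given entropy, so a particular class may be easier. The results are statistical and do not address communication or computation.

## REFERENCES

- P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 2005.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- S. Chakraborty, P. Bartlett. A statistical analysis of deep federated learning for intrinsically low-dimensional data. arXiv:2410.20659, 2024.
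- G. Chinot, G. Lecué, M. Lerasle. Statistical learning with Lipschitz and convex loss functions. arXiv:1810.01090, 2018.
- P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.
- C. Dwork, L. Hu, H. Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv:2506.16704, 2025.
- D. Filatrella, R. Thobaben, M. Skoglund. A hierarchical sampling framework for bounding the generalization error of federated learning. arXiv:2605.03499, 2026.
- E. Giné, V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.*, 2006.
- M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 2006.
- T.-M. H. Hsu, H. Qi, M. Brown. Measuring the effects of non-identical data distribution for federated visual classification. arXiv:1909.06335, 2019.
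- X. Hu, S. Li, Y. Liu. Generalization bounds for federated learning: fast rates, unparticipating clients and unbounded losses. *ICLR*, 2023.
- G. Lecué, M. Lerasle. Robust machine learning by median-of-means: theory and practice. *Ann. Statist.*, 2020.
- G. Lugosi, S. Mendelson. Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.*, 2020.
- O. Marfoq, G. Neglia, A. Bellet, L. Kameni, R. Vidal. Federated multi-task learning under a mixture of distributions. *NeurIPS*, 2021.
- P. Massart, É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 2006.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- A. van der Vaart, J. Wellner. A local maximal inequality under uniform entropy. *Electron. J. Stat.*, 2011.
- Z. Wang, C. Long, Y. Mao. Generalization in federated learning: a conditional mutual information framework. *ICML*, 2025.
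- H. Yuan, W. Morningstar, L. Ning, K. Singhal. What do we mean by generalization in federated learning? arXiv:2110.14216, 2021.

## A SETTING AND STANDARD TOOLS

For a process $V$ indexed by a class $\mathcal G$, write $\|V\|=\sup_{g\in\mathcal G}|V(g)|$. Let $\sigma_i$ be independent random signs. We use the following facts about independent bounded processes $V_i$ (van der Vaart & Wellner, 1996; Boucheron et al., 2013).

- **Symmetrization.** $\mathbb E\|\sum(V_i-\mathbb EV_i)\|\le2\mathbb E\|\sum\sigma_iV_i\|$. For centered $V_i$, also $\mathbb E\|\sum\sigma_iV_i\|\le2\mathbb E\|\sum V_i\|$.
- **Contraction.** If $\phi$ is $L$-Lipschitz and $\phi(0)=0$, then $\mathbb E\|\sum\sigma_i\phi(V_i)\|\le2L\,\mathbb E\|\sum\sigma_iV_i\|$.
- **Dudley's bound.** Let $S\subset\mathbb R^M$ lie in the ball of radius $\varrho$ about the origin for the norm $(\frac1M\sum x_i^2)^{1/2}$, and let $\mathcal N(y)$ be its covering numbers. Then $\mathbb E\sup_{x\in S}|\frac1M\sum\sigma_ix_i|\le\frac C{\sqrt M}\int_0^\varrho\sqrt{1+\log\mathcal N(y)}\,dy$.
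- **Talagrand's inequality.** Let the $V_i$ be i.i.d. and centered, with $|V_i(g)|\le2$ and $\operatorname{Var}V_i(g)\le v$. With probability at least $1-e^{-u}$, $\|\frac1m\sum V_i\|\le2\mathbb E\|\frac1m\sum V_i\|+C(\sqrt{vu/m}+u/m)$.

The quantities in Definition 2 satisfy
$$\epsilon\le r\le1,\qquad k\le m\epsilon,\qquad rk=m\epsilon^2.\tag{2}$$
In particular, (C1) forces $\epsilon\ge1/(mn)$, so both critical radii are positive.

For a threshold $t$, put $\psi_D=(w_D-1)\mathbb 1\{|w_D-1|\le t\}$ and $\nu_D=D-\mu-\psi_D\mu$. These can be chosen measurably in $D$ because $\mathcal Z$ is standard Borel. By Definition 1,
$$D-\mu=\psi_D\mu+\nu_D,\qquad \mathbb E\,\mu\psi_D^2+t\,\mathbb E\|\nu_D\|_1=\kappa_P(t),\qquad|\nu_D|\le D+\mu.\tag{3}$$

**Proof of Proposition 1.** The bounds by $\rho_P$ and $\tau_Pt$ are immediate. For the other two we may assume $D^\perp=0$ almost surely, since otherwise $I_P=\rho_P=\infty$. Then $I_P=\mathbb E\,\mu\varphi(w_D-1)$, where $\varphi(x)=(1+x)\log(1+x)-x$.

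For $x\ge-1$,
$$\tfrac12|x|\log(1+|x|)\le\varphi(x)\le2|x|\log(1+|x|).$$
For $x\ge0$ this follows from $\varphi(x)=\int_0^x\log(1+y)\,dy$ and concavity. For $x\le0$ it follows from $x^2/2\le\varphi(x)\le x^2$.

Since $y/\log(1+y)$ is increasing, for all $y\ge0$ we have
$$\min\{y,t\}\le\frac{t\log(1+y)}{\log(1+t)},\qquad\log(1+y)\le\Big(1+\frac yt\Big)\log(1+t).$$
Multiply both inequalities by $y=|w_D-1|$ and integrate. ∎

## B PROOFS OF THE UPPER BOUNDS

Call a class *regular* if its functions are bounded by $1$ and it obeys the covering bound of Assumption 3. The centers of the balls are arbitrary, so subclasses of a regular class are regular.

### B.1 THREE MAXIMAL INEQUALITIES

**Lemma 1.** *Let $\mathcal G$ be regular, and let $(Z_i,\xi_i)_{i\le M}$ be independent pairs with $\xi_i\in\{0,\pm1\}$. Suppose that $\frac1M\sum\mathbb E\xi_i^2\le\pi$ and that $\frac1M\sum\mathbb E\,\xi_i^2g(Z_i)^2\le v$ for all $g\in\mathcal G$. Let $R=\mathbb E\|\frac1M\sum\sigma_i\xi_ig(Z_i)\|$. Then $R\le\pi$, and for every $\alpha\in(0,1]$,*
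$$R\le C\Big(\sqrt{\frac{(v+\pi\alpha^2)\Phi(\alpha)}M}+\frac{\Phi(\alpha)}M\Big).$$

*Proof.* The first bound follows from $|g|\le1$. For the second, put
$$\hat\pi=\frac1M\sum\xi_i^2,\qquad \hat v=\sup_g\frac1M\sum\xi_i^2g(Z_i)^2\le\hat\pi.$$
Condition on the pairs and suppose $\hat\pi>0$, since otherwise the process vanishes. Let $Q$ be the empirical measure of those $Z_i$ with $\xi_i\ne0$. The vectors $(\xi_ig(Z_i))_i$ and $(\xi_ig'(Z_i))_i$ are at distance $\sqrt{\hat\pi}\,\|g-g'\|_{L_2(Q)}$. By Dudley's bound, the conditional expectation of the supremum is at most
$$\frac C{\sqrt M}\int_0^{\sqrt{\hat v}}\sqrt{\Phi(y/\sqrt{\hat\pi})}\,dy\le C\sqrt{\frac{\Phi(\alpha)}M}\big(A\alpha\sqrt{\hat\pi}+\sqrt{\hat v}\big),$$
where we split the integral at $\alpha\sqrt{\hat\pi}$.

Symmetrization and contraction give $\mathbb E\hat v\le v+8R$. By Jensen's inequality,
$$R\le C\sqrt{\Phi(\alpha)/M}\,\big(\alpha\sqrt\pi+\sqrt v+\sqrt R\big).$$
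Solving for $R$ proves the lemma. ∎

**Lemma 2** (Localized participation gap). *Let $\kappa_P\le\kappa$, let $\epsilon$ satisfy (C2), and let $K\ge1$. If $\mathcal G$ is regular and $\mu g^2\le Kr$ for all $g\in\mathcal G$, then $\mathbb E\|\bar D-\mu\|\le C\sqrt K\epsilon$.*

*Proof.* **Step One:** Suppose that $\Phi(\sqrt r)\le k$. The points $Z_i^1$ are i.i.d. from $\mu$, and $\bar Dg$ is the conditional mean of $\frac1m\sum g(Z_i^1)$ given the clients. Apply Jensen's inequality, symmetrization, and Lemma 1 with $\xi_i=1$ and $\alpha=\sqrt r$. By (2),
$$\mathbb E\|\bar D-\mu\|\le C\big(\sqrt{Krk/m}+k/m\big)\le C\sqrt K\epsilon .$$

**Step Two:** Now suppose that $\Phi(\sqrt r)>k$, and let
$$\alpha=\sup\{x\in[\sqrt r,1]:\Phi(x)>k\}.$$
For every $x$ in this set, (C2) gives $\kappa(t_x)\le k$. By continuity, $\kappa(t_\alpha)\le k$.

Use (3) with $t=t_\alpha$. Symmetrization gives
$$\mathbb E\|\bar D-\mu\|\le2\,\mathbb E\Big\|\frac1m\sum\sigma_i\,\mu(\psi_{D_i}g)\Big\|+2\,\mathbb E\Big\|\frac1m\sum\sigma_i\,\nu_{D_i}g\Big\|.\tag{4}$$
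By the Cauchy–Schwarz inequality in $L_2(\mu)$, the first expectation is at most
$$\sqrt{Kr}\,\Big(\mathbb E\,\mu\Big(\frac1m\sum\sigma_i\psi_{D_i}\Big)^2\Big)^{1/2}\le\sqrt{\frac{Krk}m}=\sqrt K\epsilon .$$

**Step Three:** We represent $\nu_D$ by one signed sample. Given $D$, with probability $\|\nu_D\|_1/2\le1$ draw $Z$ from $|\nu_D|/\|\nu_D\|_1$ and set $\xi=\frac{d\nu_D}{d|\nu_D|}(Z)\in\{\pm1\}$. Otherwise set $\xi=0$ and let $Z$ be a fixed point. Then $\nu_Dg=2\,\mathbb E[\xi g(Z)\mid D]$.

Put $\pi=k/t_\alpha$. By (3),
$$\mathbb E\xi^2\le\pi,\qquad\mathbb E\,\xi^2g(Z)^2=\tfrac12\mathbb E\,|\nu_D|g^2\le\min\{\pi,\mu g^2\}\le\min\{\pi,Kr\}.$$
Draw such a pair independently for each client. By Jensen's inequality, the second expectation in (4) is at most $2R$, with $R$ as in Lemma 1 and $M=m$. There are three cases.

1. If $\alpha<1$, then $\Phi(\alpha)=k\le m\epsilon/\alpha$. Hence $t_\alpha=\alpha^2k/r$ and $\pi\alpha^2=r$. Lemma 1 with $v=Kr$ gives $R\le C(\sqrt{Krk/m}+k/m)\le C\sqrt K\epsilon$.
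2. If $\alpha=1$ and $m\epsilon\le\Phi(1)$, then $t_\alpha=m\epsilon/r$, and $R\le\pi=\epsilon$.
3. If $\alpha=1$ and $\Phi(1)<m\epsilon$, then $\pi=m\epsilon^2/\Phi(1)$. Lemma 1 with $v=\pi$ gives $R\le C(\epsilon+\Phi(1)/m)\le C\epsilon$. ∎

The next lemma adds the second level of sampling. It applies Lemma 2 to squares, which removes the need for a Bernstein condition under $\bar D$.

**Lemma 3.** *If, in Lemma 2, $\epsilon$ also satisfies (C1), then $\mathbb E\|\widehat\mu-\mu\|\le C\sqrt K\epsilon$.*

*Proof.* The map $x\mapsto x^2/2$ is 1-Lipschitz on $[-1,1]$, and the centers of a cover can be clipped to this interval. So $\{g^2/2:g\in\mathcal G\}$ is regular, and its second moments are at most $Kr$. By Lemma 2 and (2), the random variable $v=\sup_g\bar Dg^2$ satisfies
$$\mathbb Ev\le Kr+C\sqrt K\epsilon\le CKr.$$

Given the clients, the $mn$ samples are independent. Apply symmetrization and Lemma 1 conditionally, with $\xi_i=1$ and $\alpha=\sqrt r$. Since $\Phi(\sqrt r)/(mn)\le k/m$ by (C1),
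$$\mathbb E\|\widehat\mu-\bar D\|\le C\,\mathbb E\big[\sqrt{(v+r)k/m}+k/m\big]\le C\sqrt K\epsilon .$$
Adding the bound of Lemma 2 finishes the proof. ∎

### B.2 PROOF OF THEOREM 2

Since $\mathcal E\le1$, there is nothing to prove if no $\epsilon$ satisfies (C1) and (C2). Otherwise fix such an $\epsilon\le2\epsilon_0$.

**Step One:** For $K\ge1$ put
$$\bar\epsilon=K\epsilon,\qquad\lambda_h=\max\{1,\mathcal E(h)/\bar\epsilon\},\qquad g_h=f_h/\lambda_h.$$
The function $r(x)=\min\{1,Bx^\beta\}$ is nondecreasing, and $r(cx)\le c\,r(x)$ for $c\ge1$. Assumptions 1 and 2 therefore give
$$\mu f_h^2\le r(\lambda_h\bar\epsilon)\le\lambda_hKr,\qquad\mu g_h^2\le r(\bar\epsilon)\le Kr.\tag{5}$$
Apply Lemma 3 to each class $\{f_h:2^j\le\lambda_h<2^{j+1}\}$ and sum over $j$:
$$\Omega:=\mathbb E\sup_h|(\widehat\mu-\mu)g_h|\le\sum_{j\ge0}2^{-j}C\sqrt{2^{j+1}K}\,\epsilon\le\frac{C\bar\epsilon}{\sqrt K}.\tag{6}$$

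**Step Two:** Consider the event $\sup_h|(\widehat\mu-\mu)g_h|\le\bar\epsilon/2$. On this event, since $\widehat\mu f_{\widehat h}\le0$,
$$\mathcal E(\widehat h)\le(\mu-\widehat\mu)f_{\widehat h}\le\tfrac12\max\{\bar\epsilon,\mathcal E(\widehat h)\},$$
so $\mathcal E(\widehat h)\le\bar\epsilon$. By (6) and Markov's inequality, the event fails with probability at most $C/\sqrt K$. Taking $K$ of order $\delta^{-2}$ proves the second bound of the theorem.

**Step Three:** For the first bound, choose $K$ so that
$$\bar\epsilon=K_0\max\{\epsilon,(Bu/m)^{1/(2-\beta)}\},$$
where $K_0\ge1$. Then $K\ge K_0$. We may assume $\bar\epsilon\le1$, and so $u/m\le Bu/m\le\bar\epsilon^{\,2-\beta}/K_0\le\bar\epsilon/K_0$.

The processes $(\widehat D_i-\mu)g_h$ are i.i.d. and centered. By (5) and Jensen's inequality, their variances are at most $B\bar\epsilon^{\,\beta}$. Talagrand's inequality gives, with probability at least $1-\delta$,
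$$\sup_h|(\widehat\mu-\mu)g_h|\le2\Omega+C\Big(\sqrt{\frac{B\bar\epsilon^{\,\beta}u}m}+\frac um\Big)\le\frac{C\bar\epsilon}{\sqrt{K_0}}.$$
For a large enough constant $K_0$, this implies the event of Step Two. ∎

### B.3 PROOF OF THEOREM 3

As before, we may fix $\epsilon\le2\epsilon_\delta$ satisfying (C1)–(C4). Keep the notation of B.2. We have $N\le10u\le m$, and hence $m_0\ge m/(2N)\ge m/(20u)$. Let $W_l(h)=(\widehat\mu_l-\mu)g_h$.

**Step One:** We show that $\mathbb E|W_l(h)|\le C\sqrt K\epsilon$ for each $h$. Write $g=g_h$ and
$$W_l(h)=\frac1{m_0}\sum_i(\widehat D_i-D_i)g+\frac1{m_0}\sum_i(D_i-\mu)g,$$
where $i$ ranges over group $l$. By (5) and (C3), the first average has second moment at most $Kr/(m_0n)\le20K\epsilon^2$. If $k\ge u$, the second has second moment at most $Kr/m_0\le20K\epsilon^2$.

If $k<u$, then (C4) gives $\kappa(t')\le k/u$. Use (3) with $t=t'$. The second average has mean zero, so it is the sum of the centered averages of $\mu(\psi_{D_i}g)$ and of $\nu_{D_i}g$. By the Cauchy–Schwarz inequality, the former has second moment at most $Krk/(um_0)\le20K\epsilon^2$.

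For the latter, put $\pi=k/(ut')=\max\{\epsilon,m\epsilon^2/u\}$. Then $\mathbb E|\nu_Dg|\le\pi$ and $\mathbb E(\nu_Dg)^2\le2\pi$. The first absolute moment of this centered average is therefore at most
$$\min\big\{2\pi,\sqrt{40\pi u/m}\big\}\le\sqrt{40}\,\epsilon .$$

**Step Two:** Let $\phi(x)=\min\{1,2|x|/\bar\epsilon\}$ and $\Psi=\sup_h\frac1N\sum_l\phi(W_l(h))$. Symmetrization, contraction, and symmetrization in the reverse direction give
$$\mathbb E\Psi\le\frac2{\bar\epsilon}\sup_h\mathbb E|W_1(h)|+\frac{16}{\bar\epsilon}\,\mathbb E\sup_h\Big|\frac1N\sum_lW_l(h)\Big|.$$
By Jensen's inequality, adding the independent centered terms of the unused clients can only increase the expected supremum of the sum. So the last expectation is at most $\frac m{Nm_0}\Omega\le2\Omega$.

Step One and (6) now give $\mathbb E\Psi\le C/\sqrt K$. Fix a constant $K$ for which this is below $1/4$. Changing one group changes $\Psi$ by at most $1/N$. By McDiarmid's inequality, with probability at least $1-\delta$,
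$$\Psi\le\mathbb E\Psi+\sqrt{u/(2N)}<1/2.$$

**Step Three:** On this event, for every $h$, more than half of the groups have $|W_l(h)|<\bar\epsilon/2$. Thus
$$|T(h,h^*)-\mathcal E(h)|\le\tfrac12\max\{\bar\epsilon,\mathcal E(h)\}\qquad\text{for all }h\in\mathcal H.\tag{7}$$
Since $N$ is odd, $T$ is antisymmetric, and (7) gives $\sup_hT(h^*,h)\le\bar\epsilon/2$. By the definition of $\widetilde h$, it follows that $T(\widetilde h,h^*)\le\bar\epsilon/2$. Applying (7) to $\widetilde h$ yields $\mathcal E(\widetilde h)\le\bar\epsilon=K\epsilon$. ∎

### B.4 PROOFS OF THEOREM 1 AND COROLLARY 1

**Proof of Theorem 1.** Assumptions 1–3 hold with $B=1$, $\beta=0$ and $\Phi(\alpha)=C_0d\log(e/\alpha)$, for an absolute constant $C_0\ge1$ (van der Vaart & Wellner, 1996, Theorem 2.6.7). Take $\kappa=\kappa_P$. Here $r=1$, so (C2) involves only $\alpha=1$, and $\kappa_P(t_1)\le\kappa_P(C_0d)\le C_0\kappa_P(d)$. Hence
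$$\epsilon_0^2\le C_0\max\{d/(mn),\kappa_P(d)/m\}.$$
Now apply Theorem 2. ∎

**Proof of Corollary 1.** Take $\kappa=\kappa_P$. Let $x$ be the sum of the two fractions in the statement, and let $\epsilon=(Bx)^{1/(2-\beta)}$. We may assume $\epsilon\le1$. Then $k\ge mx$ and $\sqrt r\ge\epsilon\ge x$, so $\Phi(\sqrt r)\le d\log^p(e/x)$.

Since $x\ge1/(mn)$, conditions (C1) and (C3) hold. By (2), $t_\alpha\le m$ and $t'\le m/u$. This gives (C4), and it gives (C2) when $\kappa_P(m)\le d\log^p(em)$. In the remaining case $x\ge1/m$, and $k\ge d\log^p(em)\ge\Phi(\sqrt r)$ gives (C2).

Thus $\epsilon_0\le\epsilon_\delta\le\epsilon$. Apply Theorems 2 and 3. ∎

## C PROOFS OF THE LOWER BOUNDS

We write $[z]$ for the point mass at $z$. Suppose that $\mathcal Z$ is finite, that all clients are supported in the support of a fixed distribution $D_\circ$, and that $\mu\ge cD_\circ$. A variance is at most the mean square about any constant, so
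$$\rho_P=\sum_z\frac{\operatorname{Var}D(z)}{\mu(z)}\le\frac1c\,\mathbb E\,\chi^2(D\|D_\circ).\tag{8}$$

### C.1 PROOF OF THEOREM 4

Take $\epsilon=\epsilon_\delta/2$, which violates one of (C1)–(C4). For the last claim of the theorem take $\epsilon=\epsilon_0/2$, which violates (C1) or (C2). In each case we construct a family on which $\mathcal E(g)\ge\epsilon/1280$ with probability greater than $\delta$.

**Step One: the class.** Fix an integer $J\ge1$ and $a\in(0,1]$. Let $\mathcal X=\{0,\dots,J\}$. For $v\in\{\pm1\}^J$ set $h_v(0)=0$ and $h_v(x)=av_x/2$ for $x\ge1$. Under the absolute loss, the $2^J$ excess losses are bounded by $a$. Hence Assumptions 1 and 3 hold whenever $J\le\Phi(a)$.

Put $z_0=(0,0)$ and $z_x^\pm=(x,\pm a/2)$. Let $U$ be uniform on the $2J$ points $z_x^\pm$. For $\theta\in(0,1/2]$ let $G_v(z_x^\pm)=(1\pm\theta v_x)/(2J)$. If $v$ and $v'$ differ in one coordinate, then
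$$\mathrm{KL}(G_v\|G_{v'})=\frac\theta J\log\frac{1+\theta}{1-\theta}\le\frac{4\theta^2}J.\tag{9}$$

Each meta-distribution $P_v$ below has mean
$$\mu_v=\omega_1G_v+\omega_2U+(1-\omega_1-\omega_2)[z_0],$$
where, for some $c\in[1/80,1]$,
$$a\omega_1\theta=c\epsilon,\qquad a^2(\omega_1+\omega_2)\le cr.\tag{10}$$
Let $\Delta(v,v')$ be the fraction of coordinates in which $v$ and $v'$ differ. Under $\mu_v$ the best predictor is $h_v$, and with $\Delta=\Delta(v,v')$,
$$\mathcal E(h_{v'})=c\epsilon\Delta,\qquad\mu_vf_{h_{v'}}^2\le cr\Delta\le B(c\epsilon\Delta)^\beta.$$
So Assumption 2 holds.

Now let $g$ be any predictor, with sign vector $\widehat v\in\{\pm1\}^J$ and ties broken arbitrarily. The risk at a point $x\ge1$ is convex in $g(x)$, and its slope between the two labels has magnitude $\omega_1\theta/J$. Therefore $\mathcal E(g)\ge c\epsilon\,\Delta(v,\widehat v)/2$.

Let $\Lambda$ bound the KL divergence between the laws of the whole sample under neighboring $v$ and $v'$. We use two testing bounds (Tsybakov, 2009, Chapter 2).

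- If $\Lambda\le1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Assouad's lemma then gives a $v$ with $\mathbb E\Delta(v,\widehat v)\ge1/4$. For this $v$, $\mathbb P(\Delta(v,\widehat v)\ge1/8)\ge1/8>\delta$.
- If $J=1$ and $\Lambda\le u/2$, the Bretagnolle–Huber inequality gives a $v$ with $\mathbb P(\widehat v\ne v)\ge e^{-\Lambda}/4\ge\sqrt\delta/4>\delta$.

In either case, $\mathcal E(g)\ge c\epsilon/16\ge\epsilon/1280$ with probability greater than $\delta$. It remains to construct the $P_v$.

**Step Two: (C1) or (C3) fails.** Let every client equal $G_v$, so that $\kappa_{P_v}=0$. Take $a=\sqrt r/4$ and $\theta=\epsilon/(4\sqrt r)\le1/4$. Then (10) holds with $c=1/16$, and (9) gives $\Lambda\le nk/(4J)$.

If (C1) fails, take $J=\lfloor\Phi(\sqrt r)\rfloor$. Then $nk/2\le J\le\Phi(a)$, so $\Lambda\le1/2$. If (C3) fails, take $J=1$, so that $\Lambda\le u/4$.

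**Step Three: (C2) fails.** There is an $\alpha\in[\sqrt r,1]$ with $k<\Phi(\alpha)$ and $k<\kappa(t_\alpha)$. Put
$$s=\min\{\Phi(\alpha),m\epsilon/\alpha\},\qquad\pi=r/\alpha^2,\qquad t=s/\pi=t_\alpha.$$
By (2), we have $s\ge k$, $\pi\le1$ and $\alpha^2\pi k=m\epsilon^2$. Choose
$$J=\max\{1,\lfloor s\rfloor\},\quad\eta=\min\{1,s\},\quad\omega_1=\frac{\pi k}{4s},\quad q=\frac{\omega_1}\eta,\quad a=\frac\alpha{10},\quad\theta=\frac{\alpha s}{2m\epsilon}.$$
Then $J\le\Phi(a)$, $s/2\le J\eta\le s$, $\omega_1\le\pi/4$ and $\theta\le1/2$. If $s\ge1$, then $q\le1/4$. If $s<1$, then $s=m\epsilon/\alpha$ and $q=1/(4m)$. So $q$ is a probability.

Let $D_\circ=\pi U+(1-\pi)[z_0]$. Under $P_v$, a client equals $D_\circ$ with probability $1-q$. With probability $q$, we draw $\zeta\sim G_v$, and the client equals $(1-\eta)D_\circ+\eta[\zeta]$. Then $\mu_v=\omega_1G_v+(1-\omega_1)D_\circ$, and
$$a\omega_1\theta=\frac{\alpha^2\pi k}{80m\epsilon}=\frac\epsilon{80},\qquad a^2(\omega_1+\omega_2)\le\frac{\alpha^2}{100}\cdot\frac{5\pi}4=\frac r{80}.$$
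This is (10) with $c=1/80$.

The samples depend on $v$ only through the client distributions. By data processing and (9), for every $n$,
$$\Lambda\le\frac{4mq\theta^2}J=\frac s{4\eta J}\le\frac12.$$

It remains to check the profile. The triangle inequality through $D_\circ$ bounds $\tau_{P_v}$. To bound $\rho_{P_v}$, use (8) with $\mu_v\ge\frac34D_\circ$ and $\chi^2([\zeta]\|D_\circ)\le2J/\pi$. This gives
$$\tau_{P_v}\le4\omega_1=\frac kt\le\frac{\kappa(t)}t,\qquad\rho_{P_v}\le\frac43\,q\eta^2\,\frac{2J}\pi\le k\le\kappa(t).\tag{11}$$
By Proposition 1 and the two monotonicity properties of a profile,
$$\kappa_{P_v}(y)\le\kappa(t)\min\{1,y/t\}\le\kappa(y)\qquad\text{for all }y>0.$$

**Step Four: (C4) fails.** Now $k/u<1$ and $k/u<\kappa(t')$. Repeat the construction of Step Three, replacing $(m,k,\alpha,\Phi(\alpha))$ by $(m/u,k/u,1,1)$ in the choice of the parameters. This gives $J=1$, $t=t'$ and $q\le\max\{1/4,u/(4m)\}\le1$.

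The verifications of (10) and (11) go through under the same replacement. There are $m$ clients rather than $m/u$, so the bound on the divergence becomes $\Lambda\le u/2$. The second testing bound applies. ∎

### C.2 PROOF OF COROLLARY 2

Here $r=\epsilon$ and $k=m\epsilon$, and $t_\alpha$ is largest at $\alpha=1$. If $k<d$ then $t_1=m$, so (C2) is equivalent to $k\ge\min\{d,\kappa(m)\}$. If $k<u$ then $t'=m/u$, so (C4) is equivalent to $k\ge u\min\{1,\kappa(m/u)\}$. Theorems 3 and 4 give the first row.

The upper bounds in the other rows follow from Proposition 1. For the lower bounds, apply Theorem 4 to the profiles
$$\kappa(t)=\rho,\qquad\kappa(t)=\frac{It}{4\log(1+t)},\qquad\kappa(t)=\tau t.$$
Each family in C.1 either has identical clients, or satisfies $\rho_P\le\kappa(t)$ and $\tau_P\le\kappa(t)/t$ for some $t$, by (11). These inequalities give $\rho_P\le\rho$ for the first profile and $\tau_P\le\tau$ for the third. For the second, they give $I_P\le I$ by Proposition 1. ∎

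### C.3 PROOF OF PROPOSITION 2

Use the class of C.1 with $J=1$ and $a=1/4$. Let $D_\circ$ put mass $3/(8m)$ on $z_1^-$, mass $1/(8m)$ on $z_1^+$, and the rest on $z_0$. A client equals $[z_1^+]$ with probability $q=8\delta/m\le1/(16m)$, and equals $D_\circ$ otherwise. Then $h^*=h_-$, and
$$\mathcal E(h_+)=\frac14\Big(\frac{1-q}{4m}-q\Big)\ge\frac{11}{256m},\qquad\mu f_{h_+}^2\le\frac1{16}\Big(\frac1{2m}+q\Big)\le\frac9{256m}.$$
So Assumption 2 holds with $B=\beta=1$. By (8), $\rho_P\le8mq/(1-q)\le70\delta$.

With probability at least $1-e^{-8\delta}\ge4\delta$, some client equals $[z_1^+]$ and contributes $n$ copies of $z_1^+$. Given the clients, the expected total number of copies of $z_1^-$ is at most $3n/8$. By Markov's inequality, this number is below $n$ with conditional probability at least $5/8$.

Hence, with probability at least $5\delta/2$, ERM returns $h_+$, whose excess risk exceeds $1/(24m)$. ∎
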